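# Finding least-distances lines from small certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ points in the plane with positive weights, we seek a line that minimizes the weighted sum of Euclidean distances. For arbitrary weights the best published bounds are $O(n^2)$ time and $O(n)$ space. We give an exact randomized algorithm with expected time $\tilde O(n+(n\kappa)^{2/3})$, where $\kappa<n^2$ is the size of a smallest dual certificate of optimality. On polynomially bounded integer points the time is $\tilde O(n^{4/3}k^{1/3})$, where $k$ counts the locally optimal slopes whose cost is within a factor $1+n^{-2}$ of the optimum. On points of the unit disk perturbed by Gaussian noise of deviation $\sigma\le1$, it is $\tilde O(n+n^{5/6}\sigma^{-1/3})$. On every input we obtain a $(1+\varepsilon)$-approximation in $\tilde O(n+n^{2/3}\varepsilon^{-1/3})$ expected time, and an exact solution in $O(n^2)$ expected time with $O(\sqrt n\log n)$ words of workspace. The worst-case time for an exact solution remains quadratic.

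## 1. Introduction

Let $p_i=(x_i,y_i)$, $i=1,\dots,n$, be distinct points with positive weights $w_i$. The *cost* of a line $L$ is $\sum_i w_i\,d(p_i,L)$, and a line of least cost is a *1-line median*. In location theory such a line is the best route for a straight facility. In statistics it is the regression line of least absolute orthogonal deviations.

Megiddo and Tamir [13] solved the problem in $O(n^2\log n)$ time for Euclidean distances and in $O(n\log^2n)$ time for rectilinear ones. The rectilinear problem is now solvable in linear time [21], [22], so we treat only the Euclidean one. Its bound was lowered to $O(n^2)$ [10], [21], and topological sweeping [7] attains this with $O(n)$ space. We know of no better published bound for arbitrary weights.

These algorithms examine every line through two of the points. We show that the work can instead be bounded by the size $\kappa$ of a smallest certificate of optimality, defined in §2. Our exact algorithm takes

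$$\tilde O\big(n+(n\kappa)^{2/3}\big)$$

expected time and is not told $\kappa$. Run in alternation with a quadratic algorithm, it never takes more than $O(n^2)$ time. We also prove the following, in each case for arbitrary positive real weights.

* On every input, stopping early gives a $(1+\varepsilon)$-approximation in time $\tilde O(n+n^{2/3}\varepsilon^{-1/3})$. This is nearly linear for $\varepsilon\ge1/n$ (§2).
* For integer coordinates bounded by $n^{O(1)}$, the exact algorithm takes time $\tilde O(n^{4/3}k^{1/3})$, with $k$ as in the abstract (§3).
* For arbitrary points of the unit disk perturbed by Gaussian noise of deviation $\sigma\le1$, it takes time $\tilde O(n+n^{5/6}\sigma^{-1/3})$. This is nearly linear for $\sigma\ge n^{-1/2}$, and polynomially below $n^2$ for $\sigma\ge n^{-7/2+\delta}$ with fixed $\delta>0$ (§4).
* On every input, a second algorithm finds an exact solution in $O(n^2)$ time with only $O(\sqrt n\log n)$ words of workspace (§5).

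We do not prove an $o(n^2)$ time bound for the exact problem on all inputs.

The model is the real RAM, and $\tilde O$ hides a factor $\log^{O(1)}n$. The algorithms are randomized and never err. All running times are expectations.

## 2. The general problem

Collinear inputs are trivial, so we exclude them. Put $W=\sum_i w_i$ and

$$g(u)=\min_c\sum_i w_i\,|u\cdot p_i-c|,\qquad K=\Big\{\sum_i z_ip_i:\ |z_i|\le w_i,\ \sum_i z_i=0\Big\}.$$

For a unit vector $u$, the number $g(u)$ is the least cost of a line with normal $u$. The optimal cost is thus $\lambda=\min_{|u|=1}g(u)>0$.

Order the points by nondecreasing $u\cdot p_i$. The *median* $p_m$ is the first point at which the accumulated weight reaches $W/2$. Let $B$ and $A$ be the sets of indices before and after it, and put

$$v=\sum_{i\in A}w_i(p_i-p_m)-\sum_{i\in B}w_i(p_i-p_m).\tag{1}$$

The first lemma is an instance of linear programming duality.

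**Lemma 1.** *We have $v\in K$ and $g(u)=u\cdot v=\max_{q\in K}u\cdot q$. The minimum defining $g(u)$ is attained at $c=u\cdot p_m$. The set $K$ is a convex polygon with $N\le n(n-1)$ edges, each parallel to some $p_i-p_j$.*

*Proof.* For every admissible $z$ and every $c$,

$$u\cdot\sum_i z_ip_i=\sum_i z_i(u\cdot p_i-c)\le\sum_i w_i|u\cdot p_i-c|.$$

Take $z_i=w_i$ on $A$, $z_i=-w_i$ on $B$, and $z_m=w(B)-w(A)$. Since $w(A),w(B)\le W/2$, we have $|z_m|\le w_m$. This $z$ yields $v$, and it gives equality when $c=u\cdot p_m$.

The order changes only when $u$ is perpendicular to some $p_i-p_j$. Between such directions the support function of $K$ is therefore linear. ∎

It follows that $\lambda$ is the radius of the largest disk about the origin that lies in $K$. Call a set $S\subseteq K$ a *certificate* if its convex hull contains that disk. Equivalently, for every unit vector $u$ some $q\in S$ has $u\cdot q\ge\lambda$. Let $\kappa$ be the least size of a certificate. The vertices of $K$ form one, so $\kappa\le N<n^2$.

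We describe the algorithm for slopes $a\in[-1,1]$. A second copy, with the coordinates exchanged, handles the other directions. Write $u(a)=(-a,1)$ and $G(a)=g(u(a))$. The function $G$ is convex, and the best line of slope $a$ costs $G(a)/|u(a)|$.

The *order at $a+$* is the order of the points for slopes slightly above $a$, and $v(a+)$ is the corresponding vector (1). We define $v(a-)$ similarly. The affine functions $u(\cdot)\cdot v(a\pm)$ are the right and left tangents of $G$ at $a$.

**Probes.** We use the standard trade-off for triangle range searching [4], [12]. Let $n$ points carry values in a commutative semigroup with constant-time addition. For any $n\le M\le n^2$, preprocessing in $\tilde O(M)$ expected time allows the sum over any query triangle to be found in $\tilde O(n/\sqrt M)$ time. We rebuild the structure whenever the number $Q$ of queries reaches a power of two, with $M=(nQ)^{2/3}$ clipped to $[n,n^2]$. Then $Q$ on-line queries take total time

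$$\tilde O\big(n+(nQ)^{2/3}+Q\big).\tag{2}$$

Give the points *ranks* by a random permutation. A query returns the sums of $w_i$ and $w_ip_i$ over a region, and the point of least rank in it. Every region used below is a Boolean combination of $O(1)$ open or closed halfplanes, so it reduces to $O(1)$ possibly degenerate triangles.

A *probe* at $a\pm$ finds the median by quickselect. Initially all points are candidates, and the candidate of least rank is the *pivot*. The total weights before and after the pivot show whether it is the median. If it is not, we discard it together with the candidates on its wrong side, and repeat. The candidates are always the points between at most two earlier pivots, so each round takes $O(1)$ queries. The sums of the last round give $v(a\pm)$.

**The search.** For an open interval $I=(a_1,a_2)$, let $v_1=v(a_1+)$ and $v_2=v(a_2-)$, and put

$$\beta(I)=\min_{a_1\le a\le a_2}\frac{\max\{u(a)\cdot v_1,\ u(a)\cdot v_2\}}{|u(a)|}.$$

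Given $v_1$ and $v_2$, this value and a minimizer take constant time to compute. The numerator is at most $G(a)$. It equals $G(a)$ at both endpoints, and on all of $I$ if $v_1=v_2$.

Fix $\varepsilon\in[0,1]$, where $\varepsilon=0$ is the exact problem. Each of the two copies starts with the interval $(-1,1)$, and they share one priority queue. We repeat the following steps.

1. Remove the interval $I$ of least $\beta(I)$. Let $a_0$ attain $\beta(I)$, and probe at $a_0+$.
2. If $G(a_0)/|u(a_0)|\le(1+\varepsilon)\beta(I)$, output the line of slope $a_0$ through the median and stop.
3. Otherwise split $I$ by the rule below and insert both parts.

The closures of the intervals in the queue cover all directions, so the interval removed has $\beta(I)\le\lambda$. Hence the output costs at most $(1+\varepsilon)\lambda$. Whenever step 3 is reached, we have $a_1<a_0<a_2$ and $v_1\ne v_2$.

To split $I$, let $i_1,i_2,\dots$ be the pivots of the probe at $a_1+$. Let $X(i,I)$ be the set of points $p_j$ for which the line $p_ip_j$ has its slope in $I$. This is the set of input points in a double wedge. Take the first $r$ with $X(i_r,I)\ne\emptyset$, and let $p_j$ have least rank in that set. Split $I$ at the slope of $p_{i_r}p_j$.

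If $X(i,I)$ is empty, every point compares with $p_i$ in the same way throughout $I$. By induction, the first $r$ pivots are therefore the same for all slopes in $I$. The index $r$ exists, since otherwise the entire probe would be the same throughout $I$, giving $v_1=v_2$.

The *depth* of an interval is the number of successive splits that produced it.

**Lemma 2.** *With probability $1-O(n^{-10})$, every probe has $O(\log n)$ pivots and every interval has depth $O(\log^2n)$.*

*Proof.* Call an entry of a list of points a *record* if its rank is less than that of every earlier entry. For a fixed list, the number of records is a sum of independent indicators with total mean at most $1+\ln n$. By the Chernoff bound, it exceeds a suitable $H=O(\log n)$ with probability at most $n^{-13}$.

We apply this to two families, containing $O(n^3)$ lists in all.

* For each of the $O(n^2)$ orders, list the points upward, and also downward, from each starting position.
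* For each $i$, sort the other points by the slope of their line through $p_i$, breaking ties by index. Again list them in both directions from each starting position.

Assume that none of these lists has more than $H$ records.

When a pivot is chosen, all points between it and the median are candidates. The pivot is thus a record in one of the two lists starting at the median. So a probe has at most $2H$ pivots.

Now let $I_0\supset I_1\supset\dots\supset I_d$ arise by successive splits. Choose $a\in I_d$ that is not the slope of any line $p_ip_j$. Suppose that $I_l$ was split using the pair $(i,j)$. Then $p_i$ is a pivot of the probe at $a$.

The set $X(i,I_l)$ contains every point whose slope from $p_i$ lies between $a$ and the slope of $p_ip_j$, inclusive. Hence $p_j$ is a record in one of the two lists for $i$ that start at slope $a$. No pair is used twice along the chain, because its slope becomes an endpoint. Therefore $d\le(2H)^2$. ∎

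**Lemma 3.** *Let $S\subseteq K$ be finite. Suppose that $S$ is a certificate, or that $\max_{q\in S}u\cdot q\ge g(u)/(1+\varepsilon)$ for all $u$. Then each copy splits at most $2|S|$ intervals of any one depth.*

*Proof.* Let $I$ be split. Then $\beta(I)\le\lambda$ and $\beta(I)|u(a_0)|<G(a_0)/(1+\varepsilon)$. Under either hypothesis, some $q\in S$ therefore satisfies

$$u(a_0)\cdot q\ \ge\ \max\{u(a_0)\cdot v_1,\ u(a_0)\cdot v_2\}.$$

Charge $I$ to $q$, and consider the nonnegative convex function $\varphi(a)=G(a)-u(a)\cdot q$.

Its right tangent at $a_1$ is $u(a)\cdot(v_1-q)$. This tangent is nonnegative at $a_1$ and nonpositive at $a_0$, so $\varphi'_+(a_1)\le0$. In the same way $\varphi'_-(a_2)\ge0$. Also $\varphi'_+(a_1)<\varphi'_-(a_2)$, since otherwise $G$ would be affine on $I$ and $v_1=v_2$.

Intervals of equal depth are disjoint. Suppose that $(a_1,a_2)$, $(a_3,a_4)$ and $(a_5,a_6)$, in this order, were all charged to $q$. Convexity would give

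$$0\le\varphi'_-(a_2)\le\varphi'_+(a_3)<\varphi'_-(a_4)\le\varphi'_+(a_5)\le0,$$

which is impossible. ∎

**Theorem 1.** *For every input, a 1-line median can be found in expected time $\tilde O(n+(n\kappa)^{2/3})$. For $0<\varepsilon\le1$, a line of cost at most $(1+\varepsilon)\lambda$ can be found in expected time $\tilde O(n+n^{2/3}\varepsilon^{-1/3})$.*

*Proof.* In the event of Lemma 2, Lemma 3 bounds the number of splits by $O(|S|\log^2n)$. Each split takes $O(\log n)$ queries. Outside that event there are still only $O(n^2)$ splits, each taking $O(n)$ queries, and this contributes negligibly to the expectation. For $|S|\le n^2$, the bound (2) now gives expected time $\tilde O(n+(n|S|)^{2/3})$. Taking a smallest certificate for $S$ proves the first claim.

For the second claim, note that $K=-K$. By John's theorem, a linear map puts $K$ between the disks of radii $1/\sqrt2$ and $1$ about the origin. A convex set in the unit disk contains $O(\varepsilon^{-1/2})$ points whose hull is within Hausdorff distance $\varepsilon/4$ of it [3]. The support function of these points is at least $1-\sqrt2\,\varepsilon/4\ge1/(1+\varepsilon)$ times that of the set. Mapped back, they satisfy the second hypothesis of Lemma 3. We use the smaller of this set and a smallest certificate. ∎

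## 3. The integer problem

We first bound $\kappa$ by counting nearly optimal directions at each scale. This bound holds for real coordinates and will be used again in §4.

Write $e_\theta=(\cos\theta,\sin\theta)$ and $g(\theta)=g(e_\theta)$. For $j\ge3$, divide the circle into $2^j$ closed arcs of length $s_j=2\pi/2^j$, the arcs of *level* $j$. Call such an arc *low* if it contains a $\theta$ with $g(\theta)<\lambda/\cos(s_j/2)$. Since $s_j^2<2$, such a $\theta$ satisfies

$$g(\theta)<(1+s_j^2/6)\,\lambda.\tag{3}$$

Let $b_j$ be the number of low arcs of level $j$.

**Lemma 4.** *If $J\ge3$ and any two edge normals of $K$ are more than $s_J$ apart, then $\kappa\le8+\sum_{j=3}^Jb_j$.*

*Proof.* Start with the eight arcs of level 3, and keep bisecting low arcs of level less than $J$. This ends with at most $8+\sum_{j<J}b_j$ arcs.

Consider a final arc that is not low, with length $s$ and midpoint $\mu$. Put $q=\lambda e_\mu/\cos(s/2)$. On the arc we have

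$$\lambda\le q\cdot e_\theta\le\lambda/\cos(s/2)\le g(\theta).$$

Off the arc we have $q\cdot e_\theta\le\lambda\le g(\theta)$. Hence $q\in K$ by Lemma 1, and $q$ certifies every direction of the arc.

A final arc that is low has level $J$, so it contains at most one edge normal. Two vertices of $K$ then suffice to attain $g(\theta)\ge\lambda$ throughout the arc. The points chosen for all the final arcs form a certificate of the stated size. ∎

Between consecutive edge normals, $g(\theta)=v\cdot e_\theta$ for a fixed vertex $v$, and so

$$g''=-g\le-\lambda.\tag{4}$$

Local minima of $g$ thus occur only at edge normals. Let $k(\eta)$ be the number of local minima $\theta\in[0,\pi)$, taken on the circle, that have $g(\theta)\le(1+\eta)\lambda$. Then $1\le k(\eta)<n^2$.

**Theorem 2.** *Let the coordinates be integers of absolute value at most $U\ge2$, and let the weights be arbitrary. For every $0<\eta\le1$,*

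$$\kappa=O\big(\eta^{-1/2}+n\sqrt{k(\eta)}\,\log U\big).$$

*If $U=n^{O(1)}$, the exact algorithm therefore takes expected time $\tilde O\big(n^{2/3}\eta^{-1/3}+n^{4/3}k(\eta)^{1/3}\big)$, for all such $\eta$ at once.*

*Proof.* The sine of the angle between two nonparallel differences of input points is at least $1/(8U^2)$ in absolute value. So Lemma 4 applies with $J=O(\log U)$. The levels with $s_j^2>6\eta$ have $O(\eta^{-1/2})$ arcs in total. It remains to show that $b_j=O(n\sqrt k)$ on every other level, where $k=k(\eta)$. Write $s=s_j$.

The local extrema of $g$ divide the circle into closed *stretches* on which $g$ is monotone. Call a stretch *relevant* if its least value is at most $(1+\eta)\lambda$. Since $g$ has period $\pi$, there are $4k$ relevant stretches. By (3), every low arc meets one of them. At most $16k$ arcs contain an endpoint of a relevant stretch, and every other low arc lies inside a relevant stretch.

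Take an increasing stretch with $t$ edge normals in its interior, and suppose that it contains $c\ge1$ low arcs. Let $\theta'$ and $\theta''$ be the left ends of the first and the last of these arcs. Then $\theta''-\theta'\ge(c-1)s$, and (3) gives $g(\theta'')-g(\theta')<\lambda s^2/6$.

The edge normals cut $[\theta',\theta'']$ into at most $t+1$ pieces. At the right end of a piece the left derivative of $g$ is nonnegative. By (4), $g$ therefore rises by at least $\lambda\ell^2/2$ over a piece of length $\ell$. The Cauchy–Schwarz inequality now gives

$$\frac{\lambda(c-1)^2s^2}{2(t+1)}\le\frac{\lambda s^2}{6},$$

so $c\le1+\sqrt{t+1}$. Decreasing stretches are symmetric.

The numbers $t$ sum to at most $N$. A second use of Cauchy–Schwarz yields

$$b_j\le20k+\sqrt{4k(N+4k)}=O(n\sqrt k).$$

The time bound follows from Theorem 1. ∎

The choice $\eta=n^{-2}$ gives the bound $\tilde O(n^{4/3}k^{1/3})$ stated in §1. Another choice shows how special a slow input must be. For $0<\delta\le2$ and $U=n^{O(1)}$, the time is $\tilde O(n^{2-\delta/3})$ unless more than $n^{2-\delta}$ local minima lie within a factor $1+n^{-4+\delta}$ of the optimum.

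## 4. The perturbed problem

We now use the smoothed model of Spielman and Teng [18]. The main step shows that a random change of scale along one axis confines the nearly optimal directions to short arcs, except near the axes.

Let $A_t(x,y)=(e^tx,y)$. For a fixed noncollinear input, let $g_t$ and $\lambda_t$ refer to the points $A_tp_i$ with the same weights. The set of directions with $|\sin2\theta|\ge1/\sqrt2$ consists of four arcs, which we call *windows*.

**Lemma 5.** *Let $t$ be random with density at most $\rho$, and let $s>0$. In each window, the directions with $g_t(\theta)\le e^{s^2}\lambda_t$ lie in an arc of expected length at most $3\sqrt{2\rho}\,s$.*

*Proof.* Since $g_t(u)=g(A_tu)$, we have

$$\Phi(t):=\log\lambda_t=\min_{u\ne0}\big(\log g(u)-\log|A_{-t}u|\big).$$

For fixed $u$, the function

$$-\log|A_{-t}u|=-\tfrac12\log(e^{-2t}u_1^2+u_2^2)$$

is concave in $t$. Its derivative is $\cos^2\theta$, where $\theta$ is the direction of $A_{-t}u$. Hence $\Phi$ is concave with slopes in $[0,1]$, and $\nu=-\Phi''$ is a nonnegative measure of total mass at most 1.

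Suppose that $g_t(\theta)\le e^{s^2}\lambda_t$. Use $u=A_te_\theta$ in the minimum defining $\Phi(t\pm h)$, and bound the concave function by its tangent at $t$. For $h>0$ this gives

$$\Phi(t\pm h)\le\Phi(t)+s^2\pm h\cos^2\theta.$$

These two inequalities confine $\cos^2\theta$ to an interval that does not depend on $\theta$. Its length is $(D(t)+2s^2)/h$, where

$$D(t)=2\Phi(t)-\Phi(t+h)-\Phi(t-h)=\int\max\{0,\,h-|t-\tau|\}\,d\nu(\tau).$$

We have $D\ge0$ and $\int D(t)\,dt\le h^2$, so $\mathbf E\,D(t)\le\rho h^2$. With $h=s/\sqrt\rho$, the interval has expected length at most $3s\sqrt\rho$.

On a window, $\cos^2\theta$ is monotone and its derivative has absolute value at least $1/\sqrt2$. The claim follows. ∎

**Theorem 3.** *Fix arbitrary positive weights, arbitrary points $\bar p_1,\dots,\bar p_n$ of the unit disk, and $0<\sigma\le1$. Obtain $p_i$ from $\bar p_i$ by adding independent $N(0,\sigma^2)$ noise to each coordinate. Then*

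$$\mathbf E\,\kappa=O\big(n^{1/4}\sigma^{-1/2}\log(n/\sigma)\big),$$

*and an exact 1-line median of the points $p_i$ is found in expected time $\tilde O(n+n^{5/6}\sigma^{-1/3})$.*

*Proof.* We may assume $n\ge3$, so that the points are almost surely distinct and not collinear. The vector of abscissas is $X=\bar x+\sigma Z$, where $Z$ is standard Gaussian in $\mathbb R^n$ and $|\bar x|\le\sqrt n$.

Write $X=e^t\omega$ with $|\omega|=1$, and condition on $\omega$ and on the ordinates. The input is then the image of a fixed input under $A_t$. In polar coordinates, the conditional density $f$ of $t$ is proportional to

$$\exp\big(nt-|e^t\omega-\bar x|^2/(2\sigma^2)\big).$$

Consequently

$$\frac{f'(t)}{f(t)}=n-\frac{X\cdot(X-\bar x)}{\sigma^2}=n-|Z|^2-\frac{\bar x\cdot Z}{\sigma}.$$

Since $f$ tends to zero at infinity, $\rho=\max f$ is at most $\int|f'|$. This integral is the conditional expectation of $|f'/f|$. Removing the conditioning, we get

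$$\mathbf E\,\rho\le\mathbf E\big|n-|Z|^2\big|+\mathbf E|\bar x\cdot Z|/\sigma\le\sqrt{2n}+\sqrt n/\sigma\le3\sqrt n/\sigma.$$

An arc of length $\ell$ meets at most $\ell/s_j+2$ arcs of level $j$. By Lemma 5 and Jensen's inequality, the expected number of level-$j$ arcs that contain a window direction satisfying (3) is thus $O(n^{1/4}\sigma^{-1/2})$.

The noise is invariant under rotation, so the argument also applies with the axes turned by $\pi/4$. The windows of the two coordinate systems cover the circle. Hence $\mathbf E\,b_j=O(n^{1/4}\sigma^{-1/2})$ for every $j$.

It remains to choose $J$. Put $\Delta=\sigma n^{-9}$, and consider two different pairs $\{i,j\}$ and $\{i',j'\}$, labelled so that $j\notin\{i',j'\}$. Suppose that their lines make an angle of at most $\Delta$. Then one of two events occurs.

* $|p_j-p_i|>n^3$. This has probability at most $8n^{-6}$, since $\mathbf E|p_j-p_i|^2\le8$.
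* The point $p_j$ is within $\Delta n^3$ of the line through $p_i$ parallel to $p_{i'}p_{j'}$. That line is independent of $p_j$, so this has probability at most $\Delta n^3/\sigma=n^{-6}$.

By a union bound, with probability at least $1-9n^{-2}$ all edge normals of $K$ are more than $\Delta$ apart. Lemma 4 then applies with a fixed $J=O(\log(n/\sigma))$. In the remaining cases $\kappa<n^2$. This proves the bound on $\mathbf E\,\kappa$.

For $\sigma\ge n^{-4}$, the time bound follows from Theorem 1 and Jensen's inequality. For smaller $\sigma$, it follows from $\kappa<n^2$. ∎

## 5. The read-only problem

Our last result concerns space. The input is now read-only, and we count only the additional memory.

**Theorem 4.** *For every input, a 1-line median can be found in $O(n^2)$ expected time with $O(\sqrt n\log n)$ words of workspace.*

*Proof.* As before, it suffices to treat slopes in $[-1,1]$. The line $y=ax+b$ costs $F(a,b)/\sqrt{1+a^2}$, where $F(a,b)=\sum_i w_i|y_i-ax_i-b|$. By Lemma 1, we may restrict $(a,b)$ to the rectangle

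$$|a|\le1,\qquad |b|\le\max_i(|x_i|+|y_i|).$$

On a convex polygon where $F$ is affine, the set $\{F\ge c\sqrt{1+a^2}\}$ is convex for every $c\ge0$. The least cost on such a polygon is therefore attained at a vertex.

Sample $r=\lceil\sqrt n\rceil$ of the dual lines $b=y_i-ax_i$. The vertical decomposition of their arrangement cuts the rectangle into $O(r^2)$ trapezoids. A plane sweep produces these one at a time, in total time $O(r^2\log r)$ and with $O(r)$ words.

Let $n_T$ be the number of dual lines that cross the interior of a trapezoid $T$. By the sampling bounds of Clarkson and Shor [5], $\mathbf E\sum_Tn_T^2=O(n^2)$, and with probability at least $1/2$ every $n_T$ is $O(\sqrt n\log n)$. We restart with a new sample if the latter bound is exceeded.

For each $T$, make one pass over the input. Store the crossing lines, and add up the terms of all other lines, which are affine on $T$. These passes take $O(nr^2)=O(n^2)$ time in all.

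Add the lines through the top and bottom of $T$ to the stored lines, with weight zero. A topological sweep visits all vertices of the resulting arrangement in $O(1+n_T^2)$ time and $O(1+n_T)$ space, including degenerate vertices [7], [15].

With each edge of the sweep front, keep the sums of $w_i$ and $w_ip_i$ over the lines below it. At a vertex these sums are updated in time proportional to the number of lines through it. If the vertex lies in $T$, they give the value of $F$ there. The candidates on the two vertical sides of $T$ are evaluated by sorting the lines along each side and taking prefix sums.

This examines every vertex of every cell within $T$, and we keep the best one. Each attempt takes $O(n^2)$ expected time, and the expected number of attempts is at most two. ∎

We close by placing these results among earlier ones. For equal weights, subquadratic algorithms enumerate the halving lines [21]. Their number is $O(n^{4/3})$ by Dey's theorem [6], and a recent preprint lowers that exponent slightly [14]. Those bounds do not cover arbitrary weights, whereas Theorems 1–4 place no restriction on the weights.

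Among approximations, Har-Peled [9] achieves time $O(n+\mathrm{poly}(\log n,1/\varepsilon))$, and the sampling method of Feldman and Langberg [8] uses at least of order $\varepsilon^{-2}$ points. The approximation bound of Theorem 1 stays polynomially below $n^2$ down to $\varepsilon=n^{-4+\delta}$, for every fixed $\delta>0$.

Several of our ingredients are borrowed. Refining an inner polygon where it is closest to the origin is the expanding polytope method [19], a relative of the sandwich algorithm [16]. Lower bounds from tangents are used for the convex vertical-distance problem in [20]. Baran and Demaine [1] compare an adaptive nearest-point search with a smallest certificate. The counting of records comes from randomized search trees [17]. Lemma 5 is in the spirit of the isolation arguments of Beier and Vöcking [2], and Theorem 4 parallels the square-root space bound for 3SUM [11]. What we add is a splitting rule whose depth is independent of the numerical values, its analysis in terms of $\kappa$, and the bounds on $\kappa$ in Theorems 2 and 3.
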